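# Few Active Constraints Suffice: Dimension-Free Constraint Enforcement in Neural Networks via Leverage Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint screening rests on the observation that few inequalities are active at any one operating point. Existing analyses of screened correction layers do not turn this observation into a faster convergence rate. We show that it is enough on its own. Suppose a prediction lies within $\eta$ of a feasible target, and at most $s$ affine inequalities are active at each feasible point within $\eta$ of that target. The active set may change arbitrarily between points. We construct a layer that reaches violation $\tau$ in $\tilde O(\sqrt s\log(\eta/\tau))$ damped Gram solves, each retaining $\tilde O(s)$ inequality rows, and returns a point within $2\eta$ of the target. These counts are independent of the dimension and the conditioning, and polylogarithmic in the number of constraints. For interior-point methods, this replaces the dimension in the Lee–Sidford bound by $s$. The result extends locally to nonlinear, nonconvex constraints. We also prove that $\Theta(s\log(\eta/\tau))$ constraint gradients are necessary and sufficient at high accuracy, and establish a converse to the Nesterov–Nemirovski lower bound on barrier parameters. The main tool is geometric: sparse activity forces the feasible set to contain a ball of radius $\eta/(4\sqrt s)$ in an affine subspace of codimension at most $5s$.

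## 1. Introduction

A hard-constrained neural network passes its raw prediction through a layer that restores feasibility. Some constraint families admit a closed-form layer (Min and Azizan, 2024). General ones require an iteration, as in DC3 (Donti et al., 2021) and HardNet++ (Goertzen et al., 2026a). The cost is then set by the number of linear solves and the size of each.

Goertzen et al. (2026b) reduce this cost by omitting inequalities that are far from their bounds. On AC optimal power flow, their screened layer keeps about 6% of the branch-flow rows and matches an unscreened layer five times as deep. Their theory shows that screening preserves the unscreened rate, which depends on global conditioning constants. It does not bound the number of retained rows or give any reduction in depth. This leaves a basic question: *does having few active constraints make enforcement provably cheap?*

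The difficulty is that few constraints being active at each point does not mean that few are nearby. Let $P\subset\mathbb R^s$ be any polyhedron containing the origin, and consider a rotated copy of
$$P\times[-\eta/\sqrt s,\ \eta/\sqrt s]^{\,n-s}. \tag{1}$$
Within distance $\eta$ of the origin, at most $2s$ independent constraints are active together. Yet every facet of the cube meets that ball, and $P$ can be arbitrarily ill-conditioned.

We answer the question affirmatively. Theorem 2 shows that, locally, every polyhedron with sparse activity is wide outside $O(s)$ directions, as (1) is. Our layer exploits this without being told the directions. Theorems 5 and 6 give the resulting guarantees for affine and nonlinear constraints.

To our knowledge, earlier high-accuracy guarantees for this problem depend polynomially on the dimension or on a conditioning parameter. Lee and Sidford (2019) solve linear programs with $\tilde O(\sqrt n\log(1/\tau))$ linear solves, and we recover this order when $s=n$. Jiang et al. (2026) reach matrix multiplication time in the full problem size. The smooth perceptron (Soheili and Peña, 2012) is dimension-free, but needs a full-dimensional feasible ball and is polynomial in its inverse radius. The sampling method of Clarkson (1995) needs small bases for all subsystems, including those whose solutions violate the remaining constraints. Abdalla et al. (2026) correct infeasible points quickly under a restricted isometry assumption. For sampling, Jiang and Chen (2024) obtain gains when few constraints meet a ball in total, a condition that (1) violates.

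Our potential is the Lewis-weight barrier of Lee and Sidford (2019) with a ridge inside the determinant, a device used for the volumetric barrier by Lee et al. (2015). Its derivative estimates and weight iteration adapt the arguments of Lee and Sidford. Row sampling follows Cohen et al. (2017). The new ingredients are the structure theorem and Lemma 12, which converts that structure into a dimension-free bound on the total weight.

**Notation and conventions.** Norms are Euclidean unless marked. We write $B(z,\rho)$ for a closed ball, $\Pi_S$ for projection onto $S$, $\|h\|_M^2=h^\top Mh$, and $\|h\|_\sigma^2=\sum_j\sigma_jh_j^2$. The largest constraint violation at $y$ is $\operatorname{viol}(y)$. Constraints are divided by a common constant so that their gradients have norm at most one. For a nonempty polyhedron
$$C=\{y\in\mathbb R^n:a_j^\top y\le b_j,\ j=1,\dots,m\},$$
$\operatorname{act}(y)$ is the rank of the rows active at $y\in C$. It is at most their number, and at most $n$.

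Affine equalities are always retained. We project the prediction and the rows $a_j$ onto the equality subspace and work there, so equalities do not count toward $s$. We take $s\ge1$ and set $L_\tau=\log(2+\eta/\tau)$. The notation $\tilde O$ hides powers of $\log m$, $\log L_\tau$, $\log(1/p)$ for a failure probability $p$, and the logarithm of the size parameter $\nu$ below. Arithmetic is exact.

## 2. Screened HardNet++ Background

Let $J$ be the constraint Jacobian at $y$, and let $r$ be the vector of signed violations. Screened HardNet++ selects a set $S$ containing all equalities and all inequalities within a margin of violation. It then updates
$$y^+=y-J_S^\top(J_SJ_S^\top+\varepsilon I)^{-1}r_S. \tag{2}$$

### 2.1 Computational scaling

A step costs $O(n|S|^2+|S|^3)$. The available convergence rate for (2) is governed by a Lipschitz constant of the constraints and by smoothness and Polyak–Łojasiewicz constants of $\|r\|^2$. The same constants control how much the layer can amplify approximation error. Few active constraints bound none of these. In (1), they also fail to bound $|S|$ once the margin exceeds $\eta/\sqrt s$.

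## 3. Proposed method: leverage screening

We keep the damped Gram system of (2), but rescale each row by its slack and select rows by leverage. Nearby rows can then be omitted because others make them redundant.

### 3.1 Implementation of leverage screening

The inputs are the prediction $\hat y$, an error bound $\eta$, a length scale $\lambda\le\eta$, a size parameter $\nu$, and a tolerance $\tau$. Use the variable $u=((y-\hat y)/\lambda,\ \xi)\in\mathbb R^{n+1}$, and let $e_\xi$ be its last coordinate vector. Define slacks
$$\ell_0(u)=5-\xi,\qquad \ell_j(u)=b_j+\tfrac\tau2+4\eta(5-\xi)-a_j^\top y\quad(1\le j\le m).$$
Increasing $\xi$ from $0$ to $5$ tightens a relaxed system toward the original one. For positive weights $w$, set
$$v_j=-\frac{\nabla\ell_j}{\ell_j(u)},\qquad M(u,w)=I+\sum_jw_jv_jv_j^\top,\qquad \operatorname{lev}_j(u,w)=w_jv_j^\top M(u,w)^{-1}v_j.$$
Let $q=q_0+\log(m+1)$, where $q_0$ is a sufficiently large absolute constant, and let $\alpha=1-1/q$.

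> **Algorithm 1.** Set $u=0$, $w_j=\|v_j(0)\|^{2(q-1)}$ and $\beta=q^{-6}$. While $\beta<8\nu\eta/\tau$:
>
> 1. Repeat $\lceil q^2\rceil$ times: $w_j\leftarrow\operatorname{lev}_j(u,w)^\alpha$, simultaneously for all $j$.
> 2. Set $u\leftarrow u-\frac1{12q}M(u,w)^{-1}\big(u+2\sum_jw_j^{1/\alpha}v_j-\beta e_\xi\big)$.
> 3. Set $\beta\leftarrow(1+q^{-6}\nu^{-1/2})\beta$.
>
> Return the point $y$ encoded by $u$.

This *exact version* is deterministic and has a fixed depth.

### 3.2 Scalability of leverage screening

The *screened version* never forms $M$. It retains row $j$ independently with probability $\pi_j=\min\{1,\tilde O(w_j^{1/\alpha})\}$ and stacks the retained rows $\sqrt{w_j/\pi_j}\,v_j^\top$ into $\tilde J$. It then preconditions with
$$\tilde M^{-1}=I-\tilde J^\top(\tilde J\tilde J^\top+I)^{-1}\tilde J,$$
which is a Gram system of the form (2). Leverages are estimated by a Gaussian sketch. Appendix C gives the details.

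A *screened solve* applies $\tilde M^{-1}$, with $\tilde O(\nu)$ retained rows, to a block of $\tilde O(\nu)$ vectors. It also makes $O(1)$ products of such a block with the constraint matrix $A$ and its transpose. Omitted rows enter only through these products. Apart from any equality projection, the work is $\tilde O(\nu(\operatorname{nnz}A+m)+n\nu^2+\nu^3)$.

## 4. Convergence of Constraint Violations

### 4.1 Geometry of sparse active sets

**Definition 1.** A *$(k,r)$-disk centered at $z$ with tolerance $t$* is a set $z+(E\cap B(0,r))$, where $E$ is a subspace of codimension at most $k$ and
$$a_j^\top z+r\|\Pi_Ea_j\|\le b_j+t\qquad\text{for all }j.$$

**Theorem 2 (Structure).** *Let $z\in C$, and suppose $\operatorname{act}(y)\le s$ for all $y\in C\cap B(z,\rho)$. Then $C$ contains a $\big(5s,\ \rho/(4\sqrt s)\big)$-disk centered at $z$, with tolerance zero.*

Both parameters have the right order. A subspace of codimension $s$ shows this for the first. For the second, take the cube $[-\rho/\sqrt s,\rho/\sqrt s]^n$. Summing the squared disk inequalities over coordinates gives $r^2(n-k)\le n\rho^2/s$.

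An average bound on the number of active constraints also suffices.

**Proposition 3.** *Let $\bar y\in\mathbb R^n$, $0<\tau\le\varsigma$, $W\sim N(0,I)$, and $\bar s=\mathbb E\operatorname{act}(\Pi_C(\bar y+\varsigma W))$. There is a $(2\bar s,r)$-disk with tolerance $\tau/2$, centered within $\varsigma\sqrt{\bar s}$ of $\Pi_C(\bar y)$, where*
$$r=\frac{\varsigma}{2+4\sqrt{\log(2\varsigma/\tau)}}.$$

The proofs are in Appendix A.

### 4.2 Affine constraints

The algorithm needs only the existence of a disk. It is given neither $z$ nor $E$.

**Theorem 4.** *Suppose there is a $(k,r)$-disk with tolerance $\tau/2$, centered at a point $z$ with $\|\hat y-z\|\le\eta$. Choose $\lambda\le\min\{r/8,\eta\}$ and $\nu=\eta^2/\lambda^2+16k+41$. Then Algorithm 1 returns $y$ with*
$$\operatorname{viol}(y)\le\tau,\qquad \|y-z\|\le\|\hat y-z\|+8\lambda\sqrt{k+1}.$$
*The exact version uses $O(q^8\sqrt\nu\,(L_\tau+\log(q\nu)))$ block solves with $M$. The screened version gives the same guarantees with probability at least $1-p$, using $\tilde O(\sqrt\nu\,L_\tau)$ screened solves.*

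The depth $\tilde O((\sqrt k+\eta/r)L_\tau)$ interpolates between the smooth perceptron at $k=0$ and Lee–Sidford at $k=n$. Combining it with Theorem 2 gives our main result.

**Theorem 5 (Main).** *Let $z\in C$, $\|\hat y-z\|\le\eta$ and $0<\rho\le\eta$. Suppose $\operatorname{act}(y)\le s$ for all $y\in C\cap B(z,\rho)$. With probability at least $1-p$, leverage screening returns $y$ with*
$$\operatorname{viol}(y)\le\tau,\qquad\|y-z\|\le\|\hat y-z\|+\rho.$$
*It uses $\tilde O(\sqrt s\,(\eta/\rho)L_\tau)$ screened solves, each retaining $\tilde O(s\eta^2/\rho^2)$ inequality rows. The exact version attains the same depth deterministically.*

*Proof.* Apply Theorem 4 with $k=5s$ and $\lambda=\rho/(32\sqrt s)$. Then $\nu=O(s\eta^2/\rho^2)$ and $8\lambda\sqrt{5s+1}\le\rho$. ∎

The case $\rho=\eta$ is the statement in the abstract. No strict feasibility, nondegeneracy or Hoffman bound is assumed. Three consequences follow.

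- **Average activity.** Apply Proposition 3 with $\bar y=\hat y$, and put $D=\operatorname{dist}(\hat y,C)$ and $\eta=D+\varsigma\sqrt{\bar s+1}$. The depth is $\tilde O\big((\sqrt{\bar s+1}+D/\varsigma)L_\tau^{3/2}\big)$. Here only constraints active at the projections of perturbed predictions are counted.
- **Unknown $s$.** With $\rho=\eta$, try $s=1,2,4,\dots$, discarding any run that loses positive slack or exceeds its row budget. Accept the first output with violation at most $\tau$ that lies within $3\eta$ of $\hat y$. The total depth has the same order.
- **Exact feasibility.** Suppose some $z'\in B(\hat y,\eta)$ has all slacks at least $\gamma$. Averaging the disk with $z'$ gives a disk of half the radius for the bounds $b_j-\gamma/2$. Running on these bounds with $\tau=\gamma/2$ returns a point of $C$.

### 4.3 Nonlinear constraints

Consider inequalities $g_j(y)\le0$ for $j\le m$, and equalities $g_j(y)=0$ for $j>m$. Let $C_y$ be the polyhedron obtained by linearizing all constraints at $y$, and let $\operatorname{viol}_y$ be its violation function.

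**Theorem 6.** *Let $z$ be feasible and $\|\hat y-z\|\le\eta$. Assume the following on $\mathcal B=B(z,3\eta)$.*

1. *Every $\nabla g_j$ has norm at most one and is $\Lambda$-Lipschitz.*
2. *For all $y,y'\in\mathcal B$, $\operatorname{dist}(y',C_y)\le\kappa\operatorname{viol}_y(y')$, where $\kappa\ge1$ and $\kappa\Lambda\eta\le1/100$.*
3. *With $\delta=3\Lambda\eta^2$, every $y\in\mathcal B$ with $\operatorname{viol}(y)\le\delta$ has at most $s$ inequalities satisfying $g_j(y)\ge-\delta$.*

*Then leverage screening, applied to $O(1+\log L_\tau)$ successive linearizations, returns $y$ with $\operatorname{viol}(y)\le\tau$ and $\|y-z\|\le3\eta$ with probability at least $1-p$. It uses $\tilde O(\sqrt s\,L_\tau)$ screened solves, each retaining $\tilde O(s)$ inequality rows. The exact version attains the same depth deterministically.*

The proof is in Appendix D. Its outer loop is the Newton method of Robinson (1972). Assumption 2 holds for small $\eta$ at any point satisfying the Mangasarian–Fromovitz condition (Robinson, 1975). The constant $\kappa$ limits the admissible raw error but does not enter the depth. Assumption 3 is a margin test of order $\eta^2$, whereas excluding a constraint from the whole error ball generally takes a margin of order $\eta$.

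## 5. Approximation Error Transfer

The preceding bounds hold input by input, with constants that do not depend on the constraint geometry.

**Corollary 7.** *Let $f$ be a feasible target map. Suppose assumptions 1–3 of Theorem 6 hold at $z=f(x)$ for every input $x$, with common constants. If $\sup_x\|\hat y_\theta(x)-f(x)\|\le\eta$, then the exact layer has depth $\tilde O(\sqrt s\,L_\tau)$, violation at most $\tau$, and uniform error at most $3\eta$. For affine constraints satisfying Theorem 5 at every input, the error is at most $\eta+\rho$, with the depth given there.*

The assumptions persist as $\eta$ decreases. A uniformly dense raw class therefore approximates any such continuous target after correction. The amplification factor is absolute, unlike the factor $1+A_\varepsilon$ of Goertzen et al. (2026b), although our layer takes $\eta$ as an input.

## 6. Matching Bounds

The layer above multiplies by the full Jacobian. If each gradient is expensive, one can instead count the rows ever evaluated. A *row oracle* takes $y$ and returns some row violated by more than $\tau$, or reports that none exists.

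**Theorem 8.** *Under the assumptions of Theorem 5, a deterministic method finds $y$ with $\operatorname{viol}(y)\le\tau$ using*
$$O\big(s\eta^2/\rho^2+s\log(2+\rho/\tau)\big)$$
*row-oracle calls, with no dependence on $m$ or $n$. For $\rho=\eta$ and $\tau\le\eta/(100s)$, every deterministic method needs $\Omega(s\log(\eta/\tau))$ calls in the worst case.*

This method computes Gaussian centroids, and we bound only its oracle calls.

Nesterov and Nemirovski (1994, Proposition 2.3.6) showed that $k$ independent facets meeting at a point force barrier parameter at least $k$. Up to logarithms and doubling a radius, simultaneous activity is the only obstruction.

**Theorem 9.** *Let $C$ have nonempty interior, let $z\in C$, and let $K$ be the interior of $C\cap B(z,R)$. If $\operatorname{act}\le s$ on $C\cap B(z,2R)$, then $K$ has an explicit self-concordant barrier with parameter $O(sq^8)$. Conversely, suppose some $y\in C$ with $\|y-z\|<R$ has exactly $k$ active rows, and they are independent. Then every self-concordant barrier for $K$ has parameter at least $k$.*

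The square-root dependence on $s$ thus extends to path following for any linear objective over $K$. Both proofs are in Appendix E.

## 7. Conclusion

The number of simultaneously active constraints near a target controls the depth of enforcement, the size of its linear systems, and the number of gradients it needs. The results are theoretical: the logarithmic factors are large, and we report no experiments. The nonlinear guarantee is local. We require sparse activity on a neighborhood or on average, and leave open whether sparsity at the projection alone suffices.

## Appendix A. Proofs of the Geometric Results

### A.1 Proof of Theorem 2

The selection step is a maximum-volume substitute for restricted invertibility (Bourgain and Tzafriri, 1987).

Translate so that $z=0$, and hence $b\ge0$. Let $E_0$ be the common kernel of the rows active at $0$. Its codimension is at most $s$. For the other rows put $v_j=\Pi_{E_0}a_j/b_j$, so that
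$$C\cap E_0=\{y\in E_0:v_j^\top y\le1\text{ for all }j\}.$$
If these vectors span at most $4s$ dimensions, take $E$ to be their orthogonal complement in $E_0$. Otherwise choose $4s$ of them spanning a parallelepiped of maximum volume, and relabel them $v_1,\dots,v_{4s}$. Let $U$ be their span and let $d=\max_j\operatorname{dist}(v_j,U)>0$.

Each chosen vector is at distance at least $d$ from the span of the other chosen vectors, since otherwise an exchange would increase the volume. Define $V:U\to\mathbb R^{4s}$ by $Vy=(v_i^\top y)_i$. The columns of $V^{-1}$ form the dual basis, and their norms are the reciprocals of those distances. Hence $\|V^{-1}\|_F^2\le4s/d^2$, so fewer than $s$ singular values of $V^{-1}$ exceed $2/d$. There is therefore a subspace $U'\subseteq U$ with
$$\dim U'>3s,\qquad\|y\|\le(2/d)\|Vy\|\quad(y\in U').$$

Consider the set
$$\{y\in U'\cap C:\ v_i^\top y\ge-1\text{ for }i\le4s\}.$$
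It contains $0$. On it $\|Vy\|_\infty\le1$, so it is a polytope inside $B(0,4\sqrt s/d)$. Choose a vertex $y$ maximizing $\sum_{i\le4s}v_i^\top y$.

This sum is nonnegative and each term is at most one. Thus at most $2s$ of the added inequalities are tight. The constraints tight at a vertex have rank $\dim U'>3s$ on $U'$, so $\operatorname{act}(y)>s$. The hypothesis forces $\rho<\|y\|\le4\sqrt s/d$.

Take $E=E_0\cap U^\perp$, of codimension at most $5s$. If $y\in E$ and $\|y\|\le\rho/(4\sqrt s)$, then $|v_j^\top y|\le d\|y\|\le1$ for every $j$. ∎

### A.2 Proof of Proposition 3

We use Stein's identity as in Meyer and Woodroofe (2000). Put $Y=\bar y+\varsigma W$. Almost everywhere, $D\Pi_C(Y)$ is the orthogonal projector onto the direction space of the smallest face containing $\Pi_C(Y)$. Thus $\bar P=\mathbb E\,D\Pi_C(Y)$ satisfies $0\preceq\bar P\preceq I$ and $\operatorname{tr}(I-\bar P)=\bar s$.

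Let $E$ be spanned by the eigenvectors of $\bar P$ with eigenvalue at least $1/2$. Its codimension is at most $2\bar s$, and $\|\Pi_Ea\|\le2\|\bar Pa\|$ for every $a$. Set $z=\mathbb E\,\Pi_C(Y)$.

The map $N=\mathrm{id}-\Pi_C$ is firmly nonexpansive. Jensen's inequality and Stein's identity give
$$\|z-\Pi_C(\bar y)\|^2\le\mathbb E\|N(Y)-N(\bar y)\|^2\le\mathbb E\langle N(Y)-N(\bar y),\varsigma W\rangle=\varsigma^2\bar s.$$

Fix a row and let $Z=b_j-a_j^\top\Pi_C(Y)\ge0$, with mean $\mu=b_j-a_j^\top z$. It is $\varsigma$-Lipschitz in $W$, so the Gaussian Poincaré inequality gives $(\mathbb EZ^2)^{1/2}\le\mu+\varsigma$. Stein's identity gives $\mathbb E[ZW]=-\varsigma\bar Pa_j$. For a unit vector $h$ and $t\ge0$, Cauchy–Schwarz yields
$$\mathbb E[Z\,h^\top W]\le t\mu+\mathbb E[Z\,(h^\top W-t)_+]\le t\mu+(\mu+\varsigma)e^{-t^2/4}.$$
Take $t=2\sqrt{\log(2\varsigma/\tau)}$ and maximize over $h$. Then $\frac\varsigma2\|\Pi_Ea_j\|\le(t+1)\mu+\tau/2$. Dividing by $t+1$ gives the disk inequality. ∎

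## Appendix B. The Ridge Lewis Potential

Let $Q=\{u:\ell_j(u)>0\text{ for all }j\}$ be any nonempty open polyhedron with at most $m+1$ slacks $\ell_j(u)=d_j-c_j^\top u$, where $c_j\ne0$. Then $v_j=c_j/\ell_j$. All implied constants below are absolute, and $q\ge q_0$ is large. Define
$$\Psi(u)=\max_{w\ge0}\Big\{\log\det M(u,w)-\alpha\sum_jw_j^{1/\alpha}\Big\},\qquad\Phi(u)=\tfrac12\|u\|^2+\Psi(u).$$

The objective is strictly concave in $w$, and its penalty is superlinear. Its partial derivative at $w_j=0$ is positive. The maximizer $w(u)$ is therefore unique and positive, and it is smooth in $u$ by the implicit function theorem. Write $M=M(u)=M(u,w(u))$ and $\sigma_j=w_j(u)^{1/\alpha}$. Stationarity gives
$$\sigma_j=\operatorname{lev}_j(u,w(u))\le1,\qquad\|v_j\|_{M^{-1}}^2=\sigma_j^{1/q}\le1. \tag{3}$$
Also $\Psi\ge\log(1+\|v_j\|^2)-1$ for each $j$, so $\Phi$ blows up at the boundary of $Q$.

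Call row $j$ *light* if $\sigma_j\le e^{-q}$. The light rows have total leverage at most $1/2$. Every other row satisfies $\sigma_j\le w_j\le e\sigma_j$.

It is convenient to put $\omega_j=-2\log\ell_j$ and $\zeta_j=\log w_j+\omega_j$, so that $M=I+\sum_je^{\zeta_j}c_jc_j^\top$. We also use the mixed norm
$$\|h\|_{\mathrm{mix}}=\|h\|_\infty+4q\|h\|_\sigma.$$

### B.1 Derivatives and stability

**Lemma 10.** *On $Q$:*

1. *$\nabla\Psi=2\sum_j\sigma_jv_j$ and $M/6\preceq\nabla^2\Phi\preceq6qM$.*
2. *Along a curve of length $d=\int\|\dot u\|_{M(u)}\le 2q^{-3}$, the quantities $M$ and $\sigma_j$ change by factors $1+O(q^2d)$. The vector $\log w(u)$ changes by $O(q^2d)$ in the mixed norm. If $\|u'-u\|_{M(u)}\le q^{-3}$, the segment from $u$ to $u'$ lies in $Q$ and has length at most $2\|u'-u\|_{M(u)}$.*
3. *$|D^3\Phi[h,h,h]|=O(q^4)\|h\|_M^3$.*

*Proof.* Put $H=I+\sum_j\sigma_jv_jv_j^\top\preceq M$. Since $w_jv_jv_j^\top\preceq\sigma_jM$, the light rows contribute at most $M/2$ to $M$. Thus $M\preceq M/2+eH$, and so $M\preceq6H$.

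Let $\mathcal L(\zeta)=\log\det(I+\sum_je^{\zeta_j}c_jc_j^\top)$, whose gradient is the leverage vector. Define
$$P_{ij}=e^{(\zeta_i+\zeta_j)/2}c_i^\top M^{-1}c_j,\qquad R_{ij}=P_{ij}^2/\sigma_i.$$
Direct differentiation gives $D_\zeta\log\operatorname{lev}=I-R$. Since $0\preceq P\preceq I$, we have $\sum_jP_{ij}^2\le\sigma_i$ and $P_{ij}^2\le\sigma_i\sigma_j$. By the Schur product theorem and Cauchy–Schwarz,
$$R\text{ is }\sigma\text{-self-adjoint with spectrum in }[0,1],\qquad\|Rh\|_\infty\le\|h\|_\sigma. \tag{4}$$
These facts hold at every $\zeta$, with $\sigma$ replaced by the leverages there.

Write $\Psi(u)=\psi(\omega(u))$, where
$$\psi(\omega)=\max_\zeta\Big\{\mathcal L(\zeta)-\alpha\sum_je^{(\zeta_j-\omega_j)/\alpha}\Big\}.$$
Then $\nabla\psi=\sigma$. Differentiating the stationarity equation $\zeta=\omega+\alpha\log\operatorname{lev}(\zeta)$ gives
$$\dot\omega=(q^{-1}I+\alpha R)\dot\zeta. \tag{5}$$
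Hence $\nabla^2\psi=\operatorname{diag}(\sigma)(I-R)(q^{-1}I+\alpha R)^{-1}$, which lies between $0$ and $q\operatorname{diag}(\sigma)$.

In a direction $h$, put $t_j=v_j^\top h$. By (3) and $H\preceq M$, both $\|t\|_\infty$ and $\|t\|_\sigma$ are at most $\|h\|_M$. The first three derivatives of $\omega_j$ are $2t_j$, $2t_j^2$ and $4t_j^3$. This gives the gradient formula and
$$D^2\Phi[h,h]=\|h\|^2+2\|t\|_\sigma^2+4D^2\psi[t,t],$$
which proves part 1.

Equations (4) and (5) give
$$\|\dot\zeta\|_\sigma\le2q\|h\|_M,\qquad\|\dot\zeta\|_\infty\le q(\|\dot\omega\|_\infty+\|\dot\zeta\|_\sigma)\le4q^2\|h\|_M. \tag{6}$$
We have $-\|\dot\zeta\|_\infty M\preceq\dot M\preceq\|\dot\zeta\|_\infty M$ and $\alpha\log\sigma=\log w=\zeta-\omega$. Integration proves the claims about curves. The segment lies in $Q$ because $|v_j^\top(u'-u)|<1$. By continuity and the bound on $\dot M$, the metric along it never reaches $2M(u)$. This proves part 2.

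For part 3, replacing the maximizer by its first-order expansion changes the maximum only at fourth order. Therefore
$$D^3\psi[\dot\omega,\dot\omega,\dot\omega]=D^3\mathcal L[\dot\zeta,\dot\zeta,\dot\zeta]-\alpha^{-2}\sum_j\sigma_j(\dot\zeta_j-\dot\omega_j)^3.$$
Put $M_i=P^{1/2}\operatorname{diag}(\dot\zeta)^iP^{1/2}$. The first term equals $\operatorname{tr}M_3-3\operatorname{tr}(M_1M_2)+2\operatorname{tr}M_1^3$. We have $\|M_1\|\le\|\dot\zeta\|_\infty$ and $\operatorname{tr}M_1^2\le\operatorname{tr}M_2=\|\dot\zeta\|_\sigma^2$. Each of the three traces is thus at most $\|\dot\zeta\|_\infty\|\dot\zeta\|_\sigma^2$ in absolute value.

By (6), the displayed expression is $O(q^4)\|h\|_M^3$. The remaining chain-rule terms, $3D^2\psi[2t,2t^2]$ and $4\sum_j\sigma_jt_j^3$, are $O(q)\|h\|_M^3$. ∎

### B.2 The weight iteration

**Lemma 11.** *Fix $u$, and suppose $\|\log w-\log w(u)\|_{\mathrm{mix}}\le1/(8q)$. The update $w\leftarrow\operatorname{lev}(u,w)^\alpha$ multiplies this distance by at most $e^{-1/(2q)}$.*

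*Proof.* In logarithmic coordinates the update fixes $\log w(u)$ and has derivative $\alpha(I-R)$. Put $\epsilon=1/(8q)$. On the segment from $\log w(u)$ to $\log w$, the leverages are within $e^{\pm2\epsilon}$ of $\sigma$. So (4) gives
$$\|(I-R)h\|_\infty\le\|h\|_\infty+e^\epsilon\|h\|_\sigma,\qquad\|(I-R)h\|_\sigma\le e^{2\epsilon}\|h\|_\sigma.$$
The derivative therefore has mixed operator norm at most $\alpha e^{2\epsilon}(1+\frac1{4q})\le e^{-1/(2q)}$. ∎

### B.3 A disk bounds the total weight

**Lemma 12.** *Let $\Pi$ be an orthogonal projector of corank at most $k'$, where $k'\ge1$. Suppose a point $u^\circ$ satisfies $\ell_j(u^\circ)\ge8\|\Pi c_j\|$ for all $j$. Then every $u\in Q$ satisfies*
$$\langle\nabla\Psi(u),u^\circ-u\rangle\le8k'-2\sum_j\sigma_j(u).$$

*Proof.* Let $\theta_j=\ell_j(u^\circ)/\ell_j(u)\ge0$ and $\mathcal J=\{j:\theta_j\le2\}$. For $j\in\mathcal J$ we have $\|\Pi v_j\|\le1/4$. Let $\mathcal J'$ consist of the rows of $\mathcal J$ that are not light, and put $G=\sum_{\mathcal J'}w_jv_jv_j^\top$.

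We have $M\succeq I+G$, and $G(I+G)^{-1}$ is bounded by both $I$ and $G$. Splitting its trace between the kernel and the range of $\Pi$ gives
$$\sum_{\mathcal J'}\sigma_j=\operatorname{tr}(GM^{-1})\le\operatorname{tr}\big(G(I+G)^{-1}\big)\le k'+\operatorname{tr}(\Pi G)\le k'+\frac e{16}\sum_{\mathcal J'}\sigma_j.$$
Adding the light rows gives $\sum_{\mathcal J}\sigma_j\le k'/(1-e/16)+1/2\le2k'$. Finally,
$$\langle\nabla\Psi,u^\circ-u\rangle=2\sum_j\sigma_j(1-\theta_j)\le2\sum_{j\in\mathcal J}\sigma_j-2\sum_{j\notin\mathcal J}\sigma_j\le8k'-2\sum_j\sigma_j.\qquad∎$$

## Appendix C. Proof of Theorem 4

Use the slacks of Section 3.1. Let $u(\beta)$ be the minimizer of $\Phi(u)-\beta\xi$, so that $\nabla\Phi(u(\beta))=\beta e_\xi$.

**The path.** Take $u^\circ=((z-\hat y)/\lambda,\ 5)$, and let $\Pi$ project onto $E\times\{0\}$. Since $r\ge8\lambda$, Lemma 12 applies with $k'=k+1$. Use the identity
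$$2\langle u,u^\circ-u\rangle=\|u^\circ\|^2-\|u\|^2-\|u-u^\circ\|^2.$$
At $u=u(\beta)$ it yields
$$2\beta(5-\xi)+\|u\|^2+\|u-u^\circ\|^2+4\sum_j\sigma_j\ \le\ \frac{\|z-\hat y\|^2}{\lambda^2}+16k+41\ \le\ \nu. \tag{7}$$
Every term on the left is nonnegative. Thus
$$\|\nabla\Phi\|_{M^{-1}}\le\|u\|+2\Big(\sum_j\sigma_j\Big)^{1/2}\le\sqrt{2\nu}.$$
Differentiating the optimality condition and using Lemma 10 gives
$$\Big\|\frac{du(\beta)}{d\log\beta}\Big\|_M\le6\sqrt{2\nu}. \tag{8}$$

**The invariant.** We prove that, at the start of each pass and at termination,
$$\|u-u(\beta)\|_{M(u(\beta))}\le q^{-4},\qquad\|\log w-\log w(u)\|_{\mathrm{mix}}\le\frac1{8q}. \tag{9}$$
To cover screening, put $\epsilon_0=q^{-9}\nu^{-1/2}$. We allow each leverage to have relative error $\epsilon_0$. We also allow step 2 to use any symmetric $X$ with $(1-\epsilon_0)M(u,w)^{-1}\preceq X\preceq M(u,w)^{-1}$.

*Initialization.* For $j\ge1$ we have $\ell_j(0)\ge19\eta$ and $\|c_j\|\le5\eta$. Hence $\|v_j(0)\|\le1/e$, and the same holds for $j=0$. By (3), $\sum_j\sigma_j\le e^{-q}$, and so $I\preceq M(0)\preceq(1-e^{-q})^{-1}I$.

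Since $w_j(0)=\|v_j\|_{M^{-1}}^{2(q-1)}$, the initial weights have mixed error $O(qe^{-q})$. Also $\|\nabla\Phi(0)-q^{-6}e_\xi\|\le2q^{-6}$. Strong convexity gives $\|u(q^{-6})\|\le2q^{-6}$, and Lemma 10 gives (9).

*Step 1.* By (7), (9) and Lemma 10, $\sum_j\sigma_j(u)\le\nu/2$. Each inexact update therefore adds mixed error $O(q^{-8})$. By Lemma 11 the weights stay in its neighborhood, and their final error is at most $e^{-q/2}+O(q^{-7})\le q^{-6}$.

*Step 2.* Write $u^*=u(\beta)$. The matrices $X^{-1}$ and $M(u')$, for $u'$ on the segment $[u^*,u]$, are within a factor $1+O(q^{-2})$ of $M(u^*)$. We have $\nabla\Phi(u)-\beta e_\xi=\bar H(u-u^*)$, where the averaged Hessian satisfies
$$X^{-1}/7\preceq\bar H\preceq7qX^{-1}.$$
So $I-X\bar H/(12q)$ contracts the $X^{-1}$-norm by a factor $1-1/(84q)$. It consequently contracts the $M(u^*)$-norm by a factor $1-1/(100q)$.

The inexact weights change the gradient by at most $2\|w^{1/\alpha}/\sigma-1\|_\sigma=O(q^{-7})$ in the $M^{-1}$-norm. The new distance to $u^*$ is therefore at most $q^{-4}-q^{-5}/100+O(q^{-8})$.

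*Step 3.* By (8), the path advances by length $O(q^{-6})$, so its metric changes by a factor $1+O(q^{-4})$. This restores the first part of (9). The iterate moved by $O(q^{-4})$, so $\log w(u)$ moved by $O(q^{-2})$ in the mixed norm. This restores the second part.

**Termination.** There are $O(q^6\sqrt\nu\,(L_\tau+\log(q\nu)))$ passes, each with $O(q^2)$ block solves. At the end, (7) gives $\ell_0(u(\beta))\le\tau/(16\eta)$. By (3) and (9), all slacks at $u$ are positive and $\ell_0(u)\le\tau/(8\eta)$. Hence $a_j^\top y-b_j\le\tau$ for all $j$. Equations (7) and (9) also give
$$\|y-z\|\le\|\hat y-z\|+\lambda(\sqrt{16k+41}+1)\le\|\hat y-z\|+8\lambda\sqrt{k+1}.$$

**Screening.** Let $T$ be the number of block solves above, and let $\Gamma$ be a large absolute multiple of $\log(2mT/p)$. At each $(u,w)$ encountered, write $M=M(u,w)$. The invariant gives $\operatorname{lev}_j\le2w_j^{1/\alpha}$ and $\sum_jw_j^{1/\alpha}\le\nu$. Sample rows with $\pi_j=\min\{1,\Gamma w_j^{1/\alpha}\}$.

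The matrix $M^{-1/2}(\tilde M-M)M^{-1/2}$ is a sum of independent centered matrices acting on a space of dimension at most $m+1$. Each has norm at most $2/\Gamma$, and their total variance is at most $2/\Gamma$. The matrix Bernstein inequality (Tropp, 2012) and a scalar Chernoff bound give
$$\tfrac12M\preceq\tilde M\preceq\tfrac32M$$
with $O(\nu\Gamma)$ retained rows, except with probability $p/(2T)$.

On this event $I-\frac12\tilde M^{-1}M$ has spectrum in $[0,2/3]$. With $N=O(\log(1/\epsilon_0))$ terms, the symmetric matrix
$$X=\tfrac12\sum_{i<N}\big(I-\tfrac12\tilde M^{-1}M\big)^i\tilde M^{-1}$$
lies between $(1-\epsilon_0/10)M^{-1}$ and $M^{-1}$. Applying it takes $N$ screened solves.

Leverages are estimated as in Spielman and Srivastava (2011). Write $M=FF^\top$ with $F=[\,I,\sqrt{w_0}v_0,\dots,\sqrt{w_m}v_m\,]$. Draw a standard Gaussian matrix $\Omega$ with $d=O(\Gamma/\epsilon_0^2)=\tilde O(\nu)$ columns, and compute $Z=XF\Omega$. Then $w_j\|Z^\top v_j\|^2/d$ equals $w_jv_j^\top XMXv_j$ times a $\chi^2_d/d$ variable. All these estimates have relative error at most $\epsilon_0$, except with probability $p/(2T)$.

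Use fresh randomness at every step. A union bound over the $T$ steps completes the proof. ∎

## Appendix D. Proof of Theorem 6

Set $y_0=\hat y$, $\eta_0=1.01\eta$ and $\eta_{i+1}=9\kappa\Lambda\eta_i^2$. Since $9\kappa\Lambda\eta_0\le1/10$, we have $\eta_i\le10^{1-2^i}\eta_0$. Stage $i$ applies Theorem 5 to $C_{y_i}$, with prediction $y_i$, both radii equal to $\eta_i$, and tolerance $\tau/2$. Call its output $y_{i+1}$. Stop after the first stage with $9\Lambda\eta_i^2\le\tau$.

We show inductively that there is $z_i\in C_{y_i}$ with $\|z_i-y_i\|\le\eta_i$ and $B(z_i,\eta_i)\subseteq\mathcal B$. Initially, Taylor's theorem gives $\operatorname{viol}_{y_0}(z)\le\Lambda\eta^2/2$. Assumption 2 then supplies $z_0$ within $\eta/200$ of $z$.

Any $y\in C_{y_i}\cap B(z_i,\eta_i)$ lies within $2\eta_i$ of $y_i$. Each constraint there differs from its linearization by at most $2\Lambda\eta_i^2\le\delta$. So $\operatorname{viol}(y)\le\delta$, and every active linearized inequality has $g_j(y)\ge-\delta$. By assumption 3 there are at most $s$ of them.

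Theorem 5 therefore applies, and gives $\|y_{i+1}-z_i\|\le2\eta_i$ and $\|y_{i+1}-y_i\|\le3\eta_i$. Summing,
$$\|y_{i+1}-z\|\le\frac\eta{200}+2\eta_0+3\sum_{l\ge1}\eta_l\le2.4\eta.$$
Taylor's theorem now gives $\operatorname{viol}(y_{i+1})\le\tau/2+\frac92\Lambda\eta_i^2$.

At the last stage this is at most $\tau$. At an earlier stage it is at most $9\Lambda\eta_i^2$, so assumption 2 supplies $z_{i+1}$ within $\eta_{i+1}$ of $y_{i+1}$. Moreover $2.4\eta+2\eta_{i+1}\le3\eta$, which completes the induction.

Since $9\Lambda\eta_i^2\le\eta_{i+1}$, there are $O(1+\log L_\tau)$ stages. Divide the failure probability among them. ∎

## Appendix E. Proofs of the Matching Bounds

### E.1 Proof of Theorem 8

We use a Gaussian version of the center-of-gravity method (see Nemirovski and Yudin, 1983) and two published inequalities.

- A halfspace containing the centroid of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007).
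- For a centered Gaussian, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

Take the disk of Theorem 2, with $k=5s$ and $r=\rho/(4\sqrt s)$. Let $\gamma=N(\hat y,\lambda^2I)$ with $\lambda=r/2$. Let $P_t$ be the set on which the first $t$ returned rows are violated by at most $\tau$. Query the centroid of $\gamma$ restricted to $P_t$. Each returned row excludes that centroid, so $\gamma(P_t)\le(1-1/e)^t$.

On the other hand, $P_t\supseteq z+\mathcal D$. Here $\mathcal D$ is the symmetric set of vectors $h$ such that $\|h-\Pi_Eh\|\le\tau$ and $|a_j^\top\Pi_Eh|\le r\|\Pi_Ea_j\|$ for each returned row. By symmetry and Jensen's inequality,
$$\gamma(z+\mathcal D)\ge e^{-\eta^2/(2\lambda^2)}\Pr[\lambda W\in\mathcal D].$$
Each of the $t$ slabs has probability at least $0.95$. The component of $W$ in $E^\perp$ is independent of the slabs and has dimension at most $5s$. Bounding each of its coordinates by $\tau/(\lambda\sqrt{5s})$ gives
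$$(1-1/e)^t\ge e^{-32s\eta^2/\rho^2}\,(0.95)^t\,(2+\rho/\tau)^{-O(s)}.$$
Taking logarithms proves the upper bound.

The lower bound is the classical resisting oracle. Work in $\mathbb R^s$, where $\operatorname{act}\le s$ always holds. Take $\hat y=0$ and start with the box $[-\eta/\sqrt s,\eta/\sqrt s]^s$. Cycle through the coordinates. At each query, keep the outer third of the current interval that is farther from the query, and return the inequality separating the query from it.

The violation is at least one sixth of the interval's length. The oracle can therefore continue for $s\lfloor\log_3(\eta/(3\tau\sqrt s))\rfloor$ queries, counting the output as a query. The final box is consistent with every answer and lies in $B(0,\eta)$. For $\tau\le\eta/(100s)$, this count is $\Omega(s\log(\eta/\tau))$. ∎

### E.2 Proof of Theorem 9

Discard zero rows. Put $\lambda=R/(32\sqrt s)$ and $u=(y-z)/\lambda$, and form $\Phi$ from the original slacks $b_j-a_j^\top y$.

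For $y\in K$, Theorem 2 applies on $B(y,R)$ and gives a $(5s,8\lambda)$-disk centered at $y$. Lemma 12 with $u^\circ=u$ gives $\sum_j\sigma_j\le20s$. Since $\|u\|^2<1024s$, Lemma 10 yields
$$\|\nabla\Phi\|^2_{(\nabla^2\Phi)^{-1}}=O(s),\qquad|D^3\Phi[h,h,h]|=O(q^4)\,(D^2\Phi[h,h])^{3/2}.$$
For a sufficiently large absolute constant $c$, the function $cq^8\Phi(u)-\log(1024s-\|u\|^2)$ is therefore a self-concordant barrier for $K$ with parameter $O(sq^8)$.

For the converse, we localize the bound of Nesterov and Nemirovski. Restrict a $\vartheta$-barrier $\phi$ to a $k$-dimensional affine subspace through the given point on which the active slacks are coordinates. Its domain lies in the positive orthant and contains $(0,3c)^k$ for some $c>0$.

We use three standard properties: the unit Dikin ellipsoid lies in the domain; $\langle\nabla\phi(t),t'-t\rangle\le\vartheta$ for $t'$ in its closure; and
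$$\langle\nabla\phi(t')-\nabla\phi(t),t'-t\rangle\ge\|t'-t\|_{\nabla^2\phi(t)}-1.$$
Take $t=\epsilon\mathbf 1$ with $\epsilon<c$. The first property gives $\|e_i\|_{\nabla^2\phi(t)}\ge1/\epsilon$. The second gives $c\,\partial_i\phi(t+ce_i)\le\vartheta$. The third then gives $-c\,\partial_i\phi(t)\ge c/\epsilon-1-\vartheta$.

Applying the second property with $t'=0$ yields
$$\vartheta\ge-\epsilon\sum_i\partial_i\phi(t)\ge k\big(1-\epsilon(1+\vartheta)/c\big).$$
Letting $\epsilon\to0$ gives $\vartheta\ge k$. ∎
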